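# A Rank Condition for Bilinear Controllability of Advection-Diffusion-Reaction Systems with Shared Velocity Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward equation of a hybrid switching diffusion with $N$ discrete states and constant diffusivities $D_k>0$, reflected in a bounded connected domain that is $C^2$ or convex. Instead of giving each state its own velocity field, we make the states share $r$ fields through a constant $N\times r$ matrix $M$. We prove that, with bounded controls, sharing leaves every reachable set unchanged if and only if the pair $(\operatorname{diag}(D_k),M)$ satisfies the Kalman rank condition. This holds for every transition graph, and under the rank condition we determine the reachable sets exactly. In particular, if the diffusivities are pairwise distinct, the bounded gradient of one scalar potential steers $N$ square-integrable probability densities exactly, in any time, to $N$ independently prescribed, strictly positive Lipschitz ones. If two diffusivities coincide, no single shared field can reach all such targets, even with switching. For strongly connected graphs with $N\ge2$, we also show that approximate controllability in $L^1$ holds if and only if $M\neq0$ and some two states differ in their diffusivity or in their row of $M$.

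## I. INTRODUCTION

A large population of independent agents, such as a robotic swarm or a colloidal suspension, is described by its probability density. Steering it is a bilinear control problem for a Kolmogorov forward equation. Elamvazhuthi, Kuiper, Kawski and Berman [1] studied this problem for agents that diffuse in a bounded domain and switch among $N$ discrete states along a strongly connected graph. They proved that bounded controls reach every strictly positive Lipschitz density in any time. Their controls are the switching rates and $N$ separate velocity fields, one for each state. A field applied from outside, however, acts on all agents at once. This raises a question: *does the velocity field need to know the state of the agent on which it acts?*

Our main contribution is an answer on $C^2$ or convex domains. We let the drift of state $k$ be $\sum_jM_{kj}w_j$, where $w_1,\dots,w_r$ are bounded control fields. Theorem IV.8 shows that these fields always reach the same targets as $N$ independent fields precisely when
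$$\operatorname{rank}\,[M,\ DM,\ \dots,\ D^{N-1}M]=N,\qquad D=\operatorname{diag}(D_1,\dots,D_N).$$
The reachable targets are then those whose masses the underlying Markov chain can reach and whose nonzero components are strictly positive and belong to a Zygmund class. The setting of [1] is $M=\mathbb I$. At the other extreme, one common field suffices if and only if the diffusivities are distinct, whatever the dimension and the number of states.

Earlier controllability results for Fokker–Planck equations mostly concern one density. They include Porretta's theorem on the torus [2], local controllability to trajectories with a localized drift [3], and controllability to the ground state with a scalar control [4]. Control design for several species is studied in [5]. Rank conditions are familiar from the null controllability of *linear* parabolic systems with additive controls [6], [7]. Here the system is bilinear, the states must remain positive, and the result is global and describes the whole reachable set. We know of no earlier result of this kind for shared drifts.

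The proof of sufficiency has two parts. The first rests on the *stochastic Stokes drift* of Jansons and Lythe [8]: a travelling wave gives a Brownian particle a mean velocity that depends on its diffusivity, and can therefore sort particles. We use modulated waves to imitate $N$ arbitrary smooth drifts, and justify the limit with perturbed test functions [9]. This gives only approximate control, with fields that grow as the error shrinks. The second part removes the error with a bounded field. It uses a matrix version of Calderón's reproducing formula, the semigroup description of trace spaces [10], and two fixed point arguments.

Our second contribution concerns the role of switching. It cannot compensate for a failure of the rank condition in the exact problem, but it can in the approximate one. On a strongly connected graph, one common field gives approximate controllability as soon as two diffusivities differ (Theorem V.2). The proof combines the waves with Moser's transport of densities [11] and an elementary pebble motion argument (compare [12]).

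Section II fixes notation, and Section III poses the problems. Exact controllability is treated in Section IV and approximate controllability in Section V. Section VI lists what remains open.

## II. NOTATION

Throughout, $\Omega\subset\mathbb R^n$, $n\ge1$, is bounded, open and connected, and is either $C^2$ or convex. We write $\Omega_T=\Omega\times(0,T)$ and $X=C(\bar\Omega)^N$. For tuples, $\|\cdot\|_\infty$ is the maximum over the components and $\|\cdot\|_1$ is the sum. Products and quotients of tuples are taken componentwise. The mass vector of $f$ is $\mu(f)=(\int_\Omega f_k)_k$. A **density** is a nonnegative $f\in L^2(\Omega)^N$ with $\|f\|_1=1$. *Strictly positive* means bounded below by a positive constant.

For a vector field $F\in L^2(\Omega)^n$, define $\nabla^*F\in H^1(\Omega)^*$ by $\langle\nabla^*F,\varphi\rangle=\int_\Omega F\cdot\nabla\varphi$. Then $A=\nabla^*\nabla$ is the nonnegative Neumann Laplacian. Let $P_t=e^{-tA}$, with kernel $p_t$. For $t$ in any bounded interval,
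$$p_t(x,x')+\sqrt t\,|\nabla_xp_t(x,x')|\le Ct^{-n/2}e^{-c|x-x'|^2/t};\tag{1}$$
see [13, Theorem 3.2.9] and [14, Theorems 1.1 and 1.2]. The regularity of $\Omega$ is used only through (1) and the fact that its boundary is Lipschitz.

By (1) and the symmetry of $p_t$, for $1\le p\le q\le\infty$,
$$\|P_t\|_{p\to q}+\sqrt t\,\|\nabla P_t\|_{p\to q}+\sqrt t\,\|P_t\nabla^*\|_{p\to q}\le Ct^{-\frac n2(\frac1p-\frac1q)}.\tag{2}$$
Since $AP_t=P_{t/2}\nabla^*\nabla P_{t/2}$, we also have
$$\|(tA)^lP_t\|_{\infty\to\infty}\le C_l,\qquad l=0,1,2,\dots\tag{3}$$
The semigroup is strongly continuous on $C(\bar\Omega)$ by (1), and compact for $t>0$ by (2).

**Definition II.1.** The **Zygmund class** $Z$ associated with $A$ consists of the $h\in C(\bar\Omega)$ for which
$$[h]:=\sup_{0<t\le1}\sqrt t\,\|AP_th\|_\infty<\infty .$$
For tuples, $[h]=\max_k[h_k]$.

This is the interpolation space $D_A(\frac12,\infty)$ of [10]. It contains $W^{1,\infty}(\Omega)$, because $AP_th=P_t\nabla^*\nabla h$. Integration in $t$ gives
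$$\|P_th-h\|_\infty\le2\sqrt t\,[h],\qquad 0<t\le1.\tag{4}$$

Finally, $\mathcal G=(\mathcal V,\mathcal E)$ is a directed graph without loops on $\mathcal V=\{1,\dots,N\}$. It may have no edges. For $e=(i,j)\in\mathcal E$, the matrix $Q_e$ is defined by $(Q_ey)_i=-y_i$, $(Q_ey)_j=y_i$, and $(Q_ey)_k=0$ otherwise.

## III. PROBLEM FORMULATION

An agent in state $k$ performs a reflected diffusion with diffusivity $D_k>0$ and drift $v_k(x,t)$. It switches along the edge $e$ at rate $u_e(t)$. The forward equation is
$$\partial_ty_k+D_kAy_k=\nabla^*(v_ky_k)+\sum_{e\in\mathcal E}u_e(t)(Q_ey)_k,\qquad y(0)=y^0.\tag{5}$$
This is the weak form of the advection-diffusion-reaction system with zero flux through $\partial\Omega$. We always take $v_k\in L^\infty(\Omega_T)^n$ and $0\le u_e\in L^\infty(0,T)$.

We use the following standard facts. For $y^0\in L^2(\Omega)^N$, there is a unique solution with components in $L^2(0,T;H^1)\cap C([0,T];L^2)$, and it satisfies Duhamel's formula. The solution operator preserves nonnegativity and total mass, so it is a contraction in $L^1$. The mass vector solves
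$$\dot\mu=\sum_eu_e(t)Q_e\mu.\tag{6}$$
Let $\mathcal P(\mu^0)$ be the set of vectors that (6) can reach from $\mu^0$ at time $T$. By rescaling the rates, this set does not depend on $T>0$.

Fix $M\in\mathbb R^{N\times r}$, with rows $m_1,\dots,m_N$. We require the drifts to have the form
$$v_k=(Mw)_k=\sum_{j=1}^rM_{kj}w_j,\qquad w_j\in L^\infty(\Omega_T)^n.\tag{7}$$
For a density $y^0$, let $\mathcal R_M(y^0,T)$ be the set of all resulting states $y(T)$. Independent fields correspond to the identity matrix $M=\mathbb I$, and one common field to $M=(1,\dots,1)^\top$.

**Problem III.1.** For which $M$ is $\mathcal R_M(y^0,T)=\mathcal R_{\mathbb I}(y^0,T)$ for all densities $y^0$ and all $T>0$? What is this set?

**Problem III.2.** Suppose that $\mathcal G$ is strongly connected. For which $M$ is every $\mathcal R_M(y^0,T)$ dense, in the $L^1$ norm, in the set of densities?

The answer to Problem III.1 involves the set
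$$\mathcal F(y^0)=\{f\in Z^N:\ \mu(f)\in\mathcal P(\mu(y^0)),\ \text{each }f_k\text{ is zero or strictly positive}\}$$
and the condition
$$\operatorname{rank}\,[M,\ DM,\ \dots,\ D^{N-1}M]=N.\tag{8}$$
Since $D$ is diagonal, the Hautus test shows that (8) holds if and only if, for each $d>0$, the rows $m_k$ with $D_k=d$ are linearly independent.

## IV. CONTROLLABILITY ANALYSIS

### A. Constraints on Reachable Densities

For $d>0$, set
$$J_d(F,g)(t)=\int_0^tP_{d(t-s)}\big(\nabla^*F(s)+g(s)\big)\,ds .$$

**Lemma IV.1.** Let $0<\tau\le1$, and let $F$ and $g$ be bounded on $\Omega_\tau$. Then $J_d(F,g)$ is continuous on $\bar\Omega\times[0,\tau]$, and
$$\tau^{-1/2}\|J_d(F,g)\|_\infty+[J_d(F,g)(\tau)]\le C\big(\|F\|_\infty+\sqrt\tau\,\|g\|_\infty\big),$$
where $C$ depends only on $\Omega$ and $d$.

*Proof.* The uniform bound follows from (2). The same bound shows that the continuous functions obtained by restricting the integral to $s<t-\epsilon$ converge uniformly as $\epsilon\to0$. By (2) and (3),
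$$\sqrt t\,\|AP_tJ_d(F,g)(\tau)\|_\infty\le C\int_0^\tau\Big(\frac{\sqrt t\,\|F\|_\infty}{(t+d\sigma)^{3/2}}+\frac{\sqrt t\,\|g\|_\infty}{t+d\sigma}\Big)\,\mathrm d\sigma .$$
The first term integrates to at most $2\|F\|_\infty/d$. For the second, use $\sqrt t/(t+d\sigma)\le(d\sigma)^{-1/2}$. ∎

**Lemma IV.2.** If $y^0$ is a density, then the solution of (5) is continuous on $\bar\Omega\times(0,T]$, and $y(T)\in\mathcal F(y^0)$.

*Proof.* Suppose that $y$ is bounded in $L^p$ on $[t_1,T]$. By Duhamel's formula and (2), it is bounded in $L^q$ on $[t_2,T]$ whenever $t_2>t_1$ and $0\le1/p-1/q<1/n$. Starting from $p=2$, finitely many such steps show that $y$ is bounded away from $t=0$. Lemma IV.1 then gives continuity and $y(T)\in Z^N$. The condition on the masses follows from (6).

Each $y_k$ is a nonnegative weak supersolution of $\partial_ty+D_kAy=\nabla^*(v_ky)-cy$, where $c=\sum_e\|u_e\|_\infty$. We use the following consequence of the weak Harnack inequality [15]: a continuous nonnegative supersolution of a uniformly parabolic divergence-form equation with bounded coefficients that vanishes at one point of a connected cylinder vanishes at all earlier times. This also applies at points of $\partial\Omega$, after a Lipschitz flattening of the boundary and an even reflection. Hence $y_k(T)$ either has no zero in $\bar\Omega$ or vanishes identically. ∎

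When (8) fails, there is a further constraint: some component cannot develop a corner on its own.

**Proposition IV.3.** Suppose that (8) fails. Then there is an index $i$ such that, for all $x_0\in\Omega$ and $c_1,\dots,c_N>0$, the target
$$f_i=c_i(1+|x-x_0|),\qquad f_k=c_k\quad(k\ne i)$$
belongs to none of the sets $\mathcal R_M(y^0,T)$.

*Proof.* There are $d>0$ and a vector $\alpha$ supported on $\{k:D_k=d\}$ such that $\sum_k\alpha_km_k=0$ and $\alpha_i=1$ for some $i$. Suppose that $y(T)=f$, and put $\phi=\sum_k\alpha_ky_k/c_k$. Since $\sum_k\alpha_kv_k=0$,
$$\partial_t\phi+dA\phi=\nabla^*F+g,\qquad F=\sum_k\alpha_k\Big(\frac{y_k}{c_k}-1\Big)v_k,$$
where $g$ is bounded for $t\ge T/2$.

Let $\epsilon>0$. Since $y$ is continuous and $y_k(x_0,T)=c_k$, there are a ball $B\subset\Omega$ centered at $x_0$ and a small $\tau>0$ such that $|F|\le\epsilon$ on $B\times(T-\tau,T)$ and $\sqrt\tau\,|g|\le\epsilon$ on $\Omega\times(T-\tau,T)$. On this time interval write $\phi=\phi_1+\phi_2$, where $\phi_1$ has source $\nabla^*(1_BF)+g$ and vanishes at time $T-\tau$. Lemma IV.1 gives $[\phi_1(T)]\le C\epsilon$.

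Extend $\phi_2$ by $\phi_2(T+t/d)=P_t\phi_2(T)$. It solves the homogeneous heat equation in $B\times(T-\tau,\infty)$, so it is smooth there. Thus $(P_t\phi_2(T)-\phi_2(T))(x_0)=O(t)$. Applying (4) to $\phi_1(T)$ and then letting $\epsilon\to0$, we obtain
$$(P_t\phi(T)-\phi(T))(x_0)=o(\sqrt t).$$

The left side equals $\int_\Omega p_t(x_0,x)|x-x_0|\,dx$. By (1), there is $c'>0$ such that the probability density $p_t(x_0,\cdot)$ has mass at most $1/2$ in the ball of radius $c'\sqrt t$ about $x_0$. The integral is therefore at least $c'\sqrt t/2$, a contradiction. ∎

### B. Imitating Independent Drifts with Travelling Waves

Fix $\zeta\in C_c^\infty(\Omega_T)$ and a finite set $\mathcal B$ of positive integers. For each $\beta\in\mathcal B\cup\{0\}$, choose $\pi_\beta\in\mathbb R^r$ and a smooth vector field $c_\beta$ supported in $\{\zeta=1\}$. For $0<\varepsilon\le1$ and $\beta\in\mathcal B$, set
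$$U^\varepsilon_\beta=\varepsilon\sum_{i=1}^n\sum_\pm(\zeta\pm c_{\beta,i})\sin\Big(\frac{x_i}{\varepsilon^2}\mp\frac{\beta t}{\varepsilon^4}\Big).$$
Define shared fields $w^\varepsilon$ and drifts $b_k$ by
$$w_j^\varepsilon=\pi_{0,j}c_0+\sum_{\beta\in\mathcal B}\pi_{\beta,j}\nabla U_\beta^\varepsilon,\qquad b_k=(m_k\cdot\pi_0)c_0+\sum_{\beta\in\mathcal B}\frac{2\beta\,(m_k\cdot\pi_\beta)^2}{\beta^2+D_k^2}\,c_\beta .\tag{9}$$

**Lemma IV.4.** Let $y^\varepsilon$ and $\bar y$ solve (5) with zero rates, the same initial density, and drifts $Mw^\varepsilon$ and $b$ respectively. Then
$$\|y^\varepsilon(T)-\bar y(T)\|_\infty\le C\varepsilon .$$
The constant is uniform when the $c_\beta$ range over a set that is bounded in every $C^l$ norm.

*Proof.* Fix $k$. Write $d=D_k$, $v=(Mw^\varepsilon)_k$, $v^0=(m_k\cdot\pi_0)c_0$, and $L=\partial_t+d\Delta+v\cdot\nabla$. Introduce the fast variables $(\xi,s)=(x/\varepsilon^2,t/\varepsilon^4)$. For $\alpha=(i,\omega)$ with $\omega=\pm\beta$, put
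$$\theta_\alpha=\xi_i-\omega s,\qquad a_\alpha=(m_k\cdot\pi_\beta)(\zeta\pm c_{\beta,i}).$$
With $\mathbf e_i$ denoting the coordinate vectors,
$$v=\varepsilon^{-1}V+v^0+O(\varepsilon),\qquad V=\sum_\alpha a_\alpha\cos\theta_\alpha\,\mathbf e_i .$$

The operator $H=\partial_s+d\Delta_\xi$ is invertible on trigonometric polynomials in $(\xi,s)$ with mean zero. Direct differentiation shows that
$$\chi_1=\sum_\alpha a_\alpha\frac{d\cos\theta_\alpha+\omega\sin\theta_\alpha}{d^2+\omega^2}\,\mathbf e_i$$
satisfies $H\chi_1=-V$. For $\alpha\ne\alpha'$, both phases $\theta_\alpha\pm\theta_{\alpha'}$ are nonconstant. Hence the mean of $(V\cdot\nabla_\xi)\chi_1$ in the fast variables is
$$\sum_\alpha\frac{\omega\,a_\alpha^2}{2(d^2+\omega^2)}\,\mathbf e_i=b_k-v^0,$$
where we used $(\zeta+c_{\beta,i})^2-(\zeta-c_{\beta,i})^2=4c_{\beta,i}$. We can therefore solve
$$H\chi_2=b_k-v^0-(V\cdot\nabla_\xi)\chi_1 .$$

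Let $\chi=\varepsilon^3\chi_1+\varepsilon^4\chi_2$, viewed as a function of $(x,t)$. It is smooth, is supported in $\operatorname{supp}\zeta$, and satisfies
$$\nabla\chi=\varepsilon\nabla_\xi\chi_1+O(\varepsilon^2),\qquad(\partial_t+d\Delta)\chi=\varepsilon^{-1}H\chi_1+H\chi_2+O(\varepsilon).$$
Consequently,
$$v+L\chi=b_k+O(\varepsilon).\tag{10}$$

Take $\varphi_T\in L^2(\Omega)$ with $\|\varphi_T\|_1\le1$, and solve
$$\partial_t\varphi-dA\varphi+b_k\cdot\nabla\varphi=0,\qquad\varphi(T)=\varphi_T.$$
Choose $T'<T$ with $\operatorname{supp}\zeta\subset\Omega_{T'}$. Then $\varphi(T')=P_{d(T-T')}\varphi_T$, so (2) and the maximum principle give $|\varphi|\le C$ on $\Omega_{T'}$. Interior parabolic estimates bound every derivative of $\varphi$ on $\operatorname{supp}\zeta$, independently of $\varphi_T$.

Put $\varphi^\varepsilon=\varphi+\chi\cdot\nabla\varphi$. Then
$$L\varphi^\varepsilon=(v+L\chi-b_k)\cdot\nabla\varphi+2d\sum_i\nabla(\chi\cdot\mathbf e_i)\cdot\nabla\partial_i\varphi+\chi\cdot L\nabla\varphi .$$
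This expression vanishes outside $\operatorname{supp}\zeta$. It is $O(\varepsilon)$, by (10) and the bounds $\nabla\chi=O(\varepsilon)$, $\chi=O(\varepsilon^3)$ and $v=O(\varepsilon^{-1})$. Test the equation for $y_k^\varepsilon$ with $\varphi^\varepsilon$ and the equation for $\bar y_k$ with $\varphi$. Since $\|y^\varepsilon_k(t)\|_1\le1$, we get
$$\int_\Omega(y_k^\varepsilon(T)-\bar y_k(T))\,\varphi_T=\iint_{\Omega_T}y_k^\varepsilon\,L\varphi^\varepsilon=O(\varepsilon).$$
Taking the supremum over $\varphi_T$ proves the lemma. ∎

The final fixed point argument needs approximate controls that depend continuously on the target.

**Proposition IV.5.** Assume (8), and let $T,\rho>0$. Let $y^0$ be a strictly positive Lipschitz density, and let $K\subset X$ be a compact set of strictly positive densities with mass vector $\mu(y^0)$. Then there is a continuous map $G:K\to X$ such that $\|G(f)-f\|_\infty\le\rho$ for all $f\in K$, and each $G(f)$ is reached from $y^0$ at time $T$ with zero rates and bounded gradient fields $w_j$.

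*Proof. Step 1: independent drifts.* Choose $\sigma>0$ such that $\|P_\sigma f-f\|_\infty\le\rho/3$ on $K$. The path
$$\bar y(t)=y^0+\frac tT(P_\sigma f-y^0)$$
is strictly positive and solves (5) with zero rates and drifts
$$\bar b_k=\frac{D_k\nabla\bar y_k+\nabla A^{-1}\partial_t\bar y_k}{\bar y_k}.$$
Here $\partial_t\bar y_k$ has mean zero. On functions of mean zero, $\nabla A^{-1}=\int_0^1\nabla P_t\,dt+\nabla P_1A^{-1}$ is bounded in $L^\infty$, by (2). Thus $f\mapsto\bar b$ is continuous from $K$ into $L^\infty(\Omega_T)$.

*Step 2: smooth drifts.* Fix $p\in(n+2,\infty)$. Let $y,y'$ be the solutions starting from $y^0$ with zero rates and drifts $b,b'$ bounded by $R$. Duhamel's formula, (2), and the singular Gronwall inequality bound both solutions uniformly. Apply the same tools and Hölder's inequality in time to
$$y_k-y_k'=J_{D_k}\big(b_k(y_k-y_k')+(b_k-b_k')y_k',\,0\big).$$
This gives
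$$\|y-y'\|_{L^\infty(\Omega_T)}\le C_R\|b-b'\|_{L^p(\Omega_T)}.\tag{11}$$

Now set $\bar b$ equal to zero within distance $2\delta$ of $\partial\Omega_T$, and mollify at scale $\delta$. Call the result $b$. This operation does not increase the $L^\infty$ norm. As $\delta\to0$, it converges to the identity uniformly on compact subsets of $L^p$. By (11), we can fix $\delta$ so that the final state changes by at most $\rho/3$ for every $f\in K$. The fields $b$ have a common compact support and depend continuously on $f$ in every $C^l$ norm.

*Step 3: shared fields.* For each $j\in\mathcal V$, condition (8) provides $\pi^j\in\mathbb R^r$ with $m_k\cdot\pi^j=\delta_{jk}$ whenever $D_k=D_j$. Choose disjoint sets $\mathcal B_1,\dots,\mathcal B_N$, each consisting of $N$ positive integers. By the nonsingularity of Cauchy matrices, there are numbers $\gamma_\beta$ such that
$$\sum_{\beta\in\mathcal B_j}\frac{2\beta\gamma_\beta}{\beta^2+D_k^2}=\begin{cases}1,&D_k=D_j,\\0,&D_k\ne D_j.\end{cases}$$
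In (9), take $\mathcal B=\bigcup_j\mathcal B_j$ and $c_0=0$, and set $\pi_\beta=\pi^j$ and $c_\beta=\gamma_\beta b_j$ for $\beta\in\mathcal B_j$. The drifts in (9) are then exactly those of Step 2.

By Lemma IV.4, one value of $\varepsilon$ makes the further error at most $\rho/3$ for all $f\in K$. Define $G(f)=y^\varepsilon(T)$. For this fixed $\varepsilon$, the map $f\mapsto w^\varepsilon$ is continuous into $L^\infty$, so $G$ is continuous by (11). ∎

### C. Exact Steering on a Short Final Interval

For tuples, write $S_th=(P_{D_kt}h_k)_k$ and $J(F,g)=(J_{D_k}(F_k,g_k))_k$. In this subsection, the constants $C$ and $C_1$ depend only on $\Omega$, $D$ and $M$.

The next lemma splits a target of the linear problem into two parts. A bounded field creates the fine scales, and the coarse scales are placed in the initial condition.

**Lemma IV.6.** Assume (8), and let $0<\tau\le1$. There are a linear map $\Gamma$ from $Z^N$ to $r$-tuples of gradient fields on $\Omega_\tau$ and a compact linear map $W:X\to X$ such that
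$$\|\Gamma h\|_\infty\le C[h],\qquad\|Wh\|_\infty\le C\|h\|_\infty,$$
and
$$S_\tau Wh+J(M\Gamma h,0)(\tau)=h\qquad\text{for all }h\in Z^N.\tag{12}$$

*Proof.* The matrix $(\mathbb I+D)^{-1}$ is invertible and has the same eigenspaces as $D$. By (8), there are therefore $\Pi_1,\dots,\Pi_N\in\mathbb R^{r\times N}$ with
$$\sum_{l=1}^Nl!\,(\mathbb I+D)^{-l-1}M\Pi_l=\mathbb I.$$
Equivalently, the matrix polynomial $\Pi(\sigma)=\sum_{l=1}^N\sigma^l\Pi_l$ satisfies
$$\int_0^\infty e^{-\sigma(\mathbb I+D)}M\Pi(\sigma)\,d\sigma=\mathbb I .$$
Define a second matrix polynomial by $\Theta(a)=\int_0^\infty e^{-\sigma(\mathbb I+D)}M\Pi(a+\sigma)\,d\sigma$, and set
$$(\Gamma h)(\tau-s)=\nabla\,\Pi(sA)P_sh,\qquad Wh=\Theta(\tau A)P_\tau h .$$

The bound on $W$ follows from (3), and its compactness from that of $P_{\tau/2}$. For $l\ge1$,
$$\|\nabla(sA)^lP_sh\|_\infty=\|\nabla P_{s/3}\,(sA)^{l-1}P_{s/3}\,sAP_{s/3}h\|_\infty\le Cs^{-1/2}s^{1/2}[h].$$
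Since $\Pi$ has no constant term, this proves the bound on $\Gamma$.

Finally, $J(M\Gamma h,0)(\tau)=\int_0^\tau S_sMA\,\Pi(sA)P_sh\,ds$. On the eigenspace of $A$ with eigenvalue $\lambda\ge0$, this operator acts as the matrix
$$\int_0^{\tau\lambda}e^{-\sigma(\mathbb I+D)}M\Pi(\sigma)\,d\sigma=\mathbb I-e^{-\tau\lambda D}\,\Theta(\tau\lambda)\,e^{-\tau\lambda}.$$
This proves (12). ∎

**Proposition IV.7.** Assume (8), and let $f\in Z^N$ be strictly positive. For every sufficiently small $\tau>0$, there are $\rho>0$ and a continuous map
$$\Lambda:\{\eta\in X:\|\eta\|_\infty\le\rho\}\to X$$
with the following properties.

1. The range of $\Lambda$ is relatively compact and has a positive uniform lower bound.
2. Each initial state $\Lambda(\eta)+\eta$ is steered exactly to $f$ in time $\tau$ with zero rates and bounded gradient fields $w_j$.

*Proof. Step 1: change of unknown.* Let $\psi_k=P_\sigma(1/f_k)$, where $\sigma>0$ is chosen below. Then $\psi_k$ is strictly positive and Lipschitz, and $A\psi_k$ is bounded. Put $h=\psi f-1$, and note that $\|h\|_\infty\to0$ as $\sigma\to0$.

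For $\phi\in H^1(\Omega)$ and $F\in L^2(\Omega)^n$, testing against Lipschitz functions gives
$$\begin{aligned}A(\psi_k\phi)&=\psi_kA\phi+2\nabla^*(\phi\nabla\psi_k)-\phi A\psi_k,\\ \psi_k\nabla^*F&=\nabla^*(\psi_kF)+F\cdot\nabla\psi_k.\end{aligned}\tag{13}$$
These identities imply $h\in Z^N$. Indeed, write
$$AP_t(\psi_kf_k)=AP_t\big(\psi_k(f_k-P_tf_k)\big)+P_tA(\psi_kP_tf_k).$$
The first term is $O(t^{-1/2})$ by (3) and (4). The second is $O(t^{-1/2})$ by (13), (2) and the definition of $Z$.

Let $z=\psi y-1$, $\ell_k=\nabla\psi_k/\psi_k$ and $v=Mw$. By (13), system (5) with zero rates is equivalent to
$$z(t)=S_tz(0)+J(Mw+F,g)(t),\tag{14}$$
where
$$F_k=z_kv_k+2D_k(1+z_k)\ell_k,\qquad g_k=(1+z_k)\Big(v_k\cdot\ell_k-D_k\frac{A\psi_k}{\psi_k}\Big).$$
The required final condition is $z(\tau)=h$.

*Step 2: a contraction.* Put
$$\kappa=1+[h]+\|\ell\|_\infty+\|A\psi/\psi\|_\infty .$$
Let $\delta\le1/4$, $R$ and $\tau$ be positive numbers with $\sqrt\tau\,(R+\kappa)\le\delta$. Let $\mathcal Y$ consist of the pairs $(z,w)$ such that $z$ is continuous on $\bar\Omega\times[0,\tau]$, $\|z\|_\infty\le\delta$, and $\|w\|_\infty\le R$. It is complete in the metric given by
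$$\|(z,w)\|_*=\tau^{-1/2}\|z\|_\infty+\|w\|_\infty .$$
For $(z,w),(z',w')\in\mathcal Y$, the formulas for $F$ and $g$ give
$$\|F\|_\infty+\sqrt\tau\,\|g\|_\infty\le C(\delta R+\kappa)$$
and
$$\begin{aligned}\|F-F'\|_\infty+\sqrt\tau\,\|g-g'\|_\infty&\le C\delta\|w-w'\|_\infty+C(R+\kappa)\|z-z'\|_\infty\\&\le C\delta\,\|(z-z',w-w')\|_* .\end{aligned}$$

Set $\rho=\sqrt\tau/\|\psi\|_\infty$. For $\|\eta\|_\infty\le\rho$, define a map $(z,w)\mapsto(\tilde z,\tilde w)$ by
$$\begin{aligned}\tilde h&=h-S_\tau(\psi\eta)-J(F,g)(\tau),\\ \tilde w&=\Gamma\tilde h,\\ \tilde z(t)&=S_t(\psi\eta+W\tilde h)+J(M\tilde w+F,g)(t).\end{aligned}$$
By (12), $\tilde z(\tau)=h$. By (3), $[S_\tau(\psi\eta)]\le C\tau^{-1/2}\|\psi\eta\|_\infty$. Lemmas IV.1 and IV.6 now give a constant $C_1\ge2$ such that
$$\|\tilde w\|_\infty\le C_1(\delta R+\kappa),\qquad\|\tilde h\|_\infty+\|\tilde z\|_\infty\le C_1\|h\|_\infty+C_1\sqrt\tau\,(\delta R+\kappa),$$
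and, for two parameters $\eta$ and $\eta'$,
$$\|(\tilde z-\tilde z',\tilde w-\tilde w')\|_*\le C_1\delta\,\|(z-z',w-w')\|_*+C_1\tau^{-1/2}\|\psi(\eta-\eta')\|_\infty .$$

We choose the parameters in the following order. First take $\delta=1/(2C_1)$. Next take $\sigma$ so small that $C_1\|h\|_\infty\le\delta/2$, which fixes $\kappa$. Then put $R=2C_1\kappa$. Finally, take any $\tau$ with $C_1\sqrt\tau\,(R+\kappa)\le\delta/2$. The map is now a contraction of $\mathcal Y$ with constant $1/2$, and its fixed point depends continuously on $\eta$.

*Step 3: conclusion.* At the fixed point, $w=\Gamma\tilde h$ consists of bounded gradient fields, (14) holds, $z(\tau)=h$, and $z(0)=\psi\eta+W\tilde h$. Property 2 therefore holds with the continuous map
$$\Lambda(\eta)=(1+W\tilde h)/\psi .$$
The functions $\tilde h$ are bounded in $X$ and $W$ is compact, so the range of $\Lambda$ is relatively compact. The lower bound follows from $\|W\tilde h\|_\infty=\|z(0)-\psi\eta\|_\infty\le\delta+\sqrt\tau\le1/2$. ∎

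### D. The Reachable Set of System (5), (7)

We can now solve Problem III.1.

**Theorem IV.8.** Let $\Omega$ be a bounded connected domain that is $C^2$ or convex, let $D_1,\dots,D_N>0$, and let $\mathcal G$ be any directed graph. The following statements are equivalent.

- (a) The rank condition (8) holds.
- (b) $\mathcal R_M(y^0,T)=\mathcal F(y^0)$ for every density $y^0$ and every $T>0$.
- (c) $\mathcal R_M(y^0,T)=\mathcal R_{\mathbb I}(y^0,T)$ for every density $y^0$ and every $T>0$.
- (d) For some $T>0$ and some density $y^0$ with no zero component, $\mathcal R_M(y^0,T)$ contains every strictly positive Lipschitz $f$ with $\mu(f)=\mu(y^0)$.

When they hold, every reachable target can be reached with bounded gradient fields $w_j$.

*Proof.* Assume (a). Lemma IV.2 gives $\mathcal R_M(y^0,T)\subset\mathcal F(y^0)$. For the reverse inclusion, let $f\in\mathcal F(y^0)$.

Take $w=0$ on $[0,2T/3]$. On $[0,T/3]$, choose rates that steer the mass vector to $\mu(f)$, and set all rates to zero afterwards. By (2) and Lemma IV.2, the state $y^1=y(2T/3)$ is Lipschitz and its nonzero components are strictly positive. Its zero components are those of $f$, and they remain zero. We discard them. The remaining rows of $M$ still satisfy the rank condition, so we may assume that $y^1$ and $f$ are strictly positive.

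Apply Proposition IV.7 with $\tau<T/3$ to obtain $\rho$ and $\Lambda$. Let $K\subset X$ be the closed convex hull of
$$\{\Lambda(\eta):\ \|\eta\|_\infty\le\rho,\ \mu(\eta)=0\}.$$
This set is nonempty and compact, and its elements are strictly positive. They all have mass vector $\mu(f)$, because $\Lambda(\eta)+\eta$ is steered to $f$ with zero rates.

Apply Proposition IV.5 to $y^1$, $K$ and $\rho$ on the interval $[2T/3,T-\tau]$, and let $G$ be the resulting map. For $\phi\in K$, we have $\|G(\phi)-\phi\|_\infty\le\rho$ and $\mu(G(\phi)-\phi)=0$. Hence
$$\phi\longmapsto\Lambda(G(\phi)-\phi)$$
maps $K$ continuously into itself. By Schauder's theorem it has a fixed point $\phi$. With $\eta=G(\phi)-\phi$, we obtain
$$G(\phi)=\Lambda(\eta)+\eta .$$
The left side is reachable at time $T-\tau$, and the right side can be steered to $f$ in time $\tau$. All fields used are bounded gradients. This proves (b) and the last assertion.

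The matrix $\mathbb I$ satisfies (8), so $\mathcal R_{\mathbb I}(y^0,T)=\mathcal F(y^0)$. Thus (b) and (c) are equivalent. Statement (b) implies (d) because $W^{1,\infty}(\Omega)\subset Z$. Finally, (d) implies (a) by Proposition IV.3, with the constants $c_k$ chosen to match the masses of $y^0$. ∎

**Corollary IV.9.** Under the assumptions of Theorem IV.8, the least $r$ for which some $M\in\mathbb R^{N\times r}$ satisfies (c) is the largest number of states that have the same diffusivity. For $r=1$, statement (c) holds if and only if all $m_k$ are nonzero and the $D_k$ are pairwise distinct.

*Proof.* Both claims follow from the formulation of (8) in terms of the rows of $M$. ∎

If $\mathcal G$ has no edges, then $\mathcal P(\mu^0)=\{\mu^0\}$, and the theorem concerns the simultaneous control of $N$ separate populations. If $\mathcal G$ is strongly connected, then $\mathcal P(\mu^0)$ contains the interior of the simplex: positive rates move $\mu^0$ into the interior, where (6) is controllable [1, Section IV-B]. In that case, with distinct diffusivities, one common gradient field and the switching rates reach every strictly positive Lipschitz density from every initial density.

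## V. APPROXIMATE CONTROLLABILITY THROUGH SWITCHING

We turn to Problem III.2. For densities $y$ and $y'$, write $y\rightsquigarrow y'$ if the $L^1$ distance from $y'$ to $\mathcal R_M(y,\delta)$ tends to zero as $\delta\to0$. Every solution operator is an $L^1$ contraction, so this relation is transitive and is closed under $L^1$ limits in both arguments.

A **shape** is a smooth positive probability density on $\Omega$ that equals $1/|\Omega|$ outside a compact subset. Shapes are dense, in $L^1$, among scalar probability densities. They are preserved under push-forward by compactly supported diffeomorphisms.

Any shape $\phi_0$ is carried to any other shape $\phi_1$ by the time-one flow of a field $b\in C_c^\infty(\Omega\times(0,1))^n$. We recall Moser's construction [11]. Since $\Omega$ is connected, $\phi_0-\phi_1=\nabla\cdot F$ for some $F\in C_c^\infty(\Omega)^n$. One takes
$$b=\frac{\nu'F}{(1-\nu)\phi_0+\nu\phi_1},$$
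where $\nu(t)$ rises smoothly from $0$ to $1$ and is constant near $t=0$ and $t=1$.

Call a density **regular** if each component is a nonnegative multiple of a shape.

**Lemma V.1.** The following two operations can be approximated in arbitrarily short time.

1. For every density $y$, edge $e$ and $\vartheta\in[0,1]$, we have $y\rightsquigarrow y+\vartheta Q_ey$.
2. Let $\pi\in\mathbb R^r$, $\alpha\in\mathbb R^3$ and $b\in C_c^\infty(\Omega\times(0,1))^n$. Put
$$\gamma_k=\alpha_0(m_k\cdot\pi)+\sum_{\beta=1}^2\alpha_\beta\frac{2\beta(m_k\cdot\pi)^2}{\beta^2+D_k^2},$$
and let $\Phi_k$ be the time-one flow of $\gamma_kb$. Then $y\rightsquigarrow((\Phi_k)_\#y_k)_k$ for every regular $y$.

*Proof.* For the first claim, take $u_e=s/\delta$ and set all other controls to zero. On the eigenspace of $A$ with eigenvalue $\lambda$, the solution operator at time $\delta$ is $\exp(sQ_e-\delta\lambda D)$. These matrices are bounded by $e^{s\|Q_e\|}$, and they converge to $\mathbb I+(1-e^{-s})Q_e$ as $\delta\to0$. This proves the claim for $\vartheta<1$. The case $\vartheta=1$ follows by closedness.

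For the second claim, let $\hat y_k(s)$, $0\le s\le1$, be the transport of $y_k$ by $\gamma_kb$. It is smooth and is constant near $\partial\Omega$. The function $\hat y_k(t/\delta)$ solves (5) with zero rates and drift $\delta^{-1}\gamma_kb(\cdot,t/\delta)$, up to the source $-D_k\Delta\hat y_k$, which is bounded independently of $\delta$. By $L^1$ contraction, the true solution with these drifts is within $O(\delta)$ of $\hat y(1)$ at time $\delta$. For each $\delta$, Lemma IV.4 approximates that final state arbitrarily well with shared fields: take $\mathcal B=\{1,2\}$, $\pi_\beta=\pi$ and $c_\beta=\alpha_\beta\delta^{-1}b(\cdot,t/\delta)$. ∎

**Theorem V.2.** Let $\Omega$ and $D_k$ be as in Theorem IV.8, let $N\ge2$, and let $\mathcal G$ be strongly connected. The set $\mathcal R_M(y^0,T)$ is $L^1$-dense in the set of densities for every density $y^0$ and every $T>0$ if and only if $M\ne0$ and the pairs $(D_k,m_k)$ are not all equal.

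*Proof. Necessity.* If $M=0$, spatially constant data remain spatially constant. If all the pairs are equal, data of the form $y_k^0=\mu_k^0\phi^0(x)$ give solutions of the form $y_k=\mu_k(t)\phi(x,t)$. In both cases the reachable set lies in a proper closed set of densities.

*Sufficiency, Step 1: an edge whose endpoints can be moved separately.* Choose a pair $(D_k,m_k)$ with $m_k\neq0$. The states having this pair form a proper subset of $\mathcal V$, so some edge $(i,j)$ enters that subset. Thus $m_j\ne0$ and $(D_i,m_i)\ne(D_j,m_j)$. We can choose $\pi$ so that $m_j\cdot\pi=1$ and $(D_i,a)\ne(D_j,1)$, where $a=m_i\cdot\pi$. The vector
$$\Big(1,\ \frac2{1+D_j^2},\ \frac4{4+D_j^2}\Big)\quad\text{is not a multiple of}\quad\Big(a,\ \frac{2a^2}{1+D_i^2},\ \frac{4a^2}{4+D_i^2}\Big).$$
Otherwise the last two entries would give $D_i=D_j$, and the first two would then give $a=1$. Hence we can fix $\alpha$ in Lemma V.1 so that $\gamma_i=0$ and $\gamma_j=1$.

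*Step 2: moving occupied states.* Call a state occupied if its component is nonzero. A *move* transfers the whole content of an occupied state along an edge to an unoccupied state. We claim that moves can turn any occupied set $\Sigma'$ into any set $\Sigma$ of the same size.

If $\Sigma'\neq\Sigma$, take a simple directed path from a state of $\Sigma'\setminus\Sigma$ to a state of $\Sigma\setminus\Sigma'$. Move the content of the last occupied state on the path to its end. Then, working backwards, move the content of each earlier occupied state to the state just vacated. This reduces $|\Sigma'\setminus\Sigma|$ by one, and the claim follows by repetition.

*Step 3: induction.* We show that $y\rightsquigarrow f$ for every density $y$ and every regular $f$, by induction on the number $l$ of occupied states of $f$.

Let $l=1$. Lemma V.1(1) gathers all the mass in state $j$. By closedness, we may assume that its profile there is a shape. Since $\gamma_j=1$, Lemma V.1(2) turns it into the required shape. Lemma V.1(1) then carries it to the required state.

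Let $l\ge2$. Moves only relabel the nonzero components. By Step 2, there is therefore a regular $f'$ with $l$ occupied states, including $i$ and $j$, such that $f'\rightsquigarrow f$. Choose $b$ whose flow carries the shape of $f_i'$ to the shape of $f_j'$, and put $f_k''=(\Phi_k^{-1})_\#f_k'$. Then $f''$ is regular and $f''\rightsquigarrow f'$.

Since $\gamma_i=0$ and $\gamma_j=1$, the components $f_i''$ and $f_j''$ are multiples of the same shape. Replace them by $f_i''+f_j''$ and $0$, and call the result $f'''$. It is regular and has $l-1$ occupied states. Lemma V.1(1), applied to the edge $(i,j)$, gives $f'''\rightsquigarrow f''$. By the induction hypothesis and transitivity, $y\rightsquigarrow f$.

*Step 4: the prescribed time.* Regular densities are dense, so $y\rightsquigarrow f$ for all densities $y$ and $f$. Given $y^0$ and $T$, use zero controls until time $T-\delta$. On the remaining interval, use controls that steer $S_Ty^0$ close to $f$. As $\delta\to0$, we have $S_{T-\delta}y^0\to S_Ty^0$ in $L^1$. By $L^1$ contraction, the final state can be made arbitrarily close to $f$. ∎

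## VI. CONCLUSION

On $C^2$ or convex domains, the Kalman condition for $(D,M)$ decides whether shared bounded velocity fields reach everything that independent ones do. For one common field on a strongly connected graph with $N\ge2$, there are three cases:

- If the diffusivities are pairwise distinct, no reachable target is lost.
- If some but not all of them coincide, the system is approximately controllable, but some strictly positive Lipschitz targets cannot be reached.
- If they are all equal, the system is not approximately controllable.

Our controls are open loop, and we have not estimated how their size grows as two diffusivities approach each other. We have also not determined the exact reachable set when the rank condition fails. In particular, we do not know whether every smooth strictly positive density is reachable in the second case above.
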